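\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\tuck}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Symp}{Sp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

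\title{An All-Orthogonal Quaternion Higher-Order\\ Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of the classical higher-order singular value decomposition (HOSVD) has ordered, mutually orthogonal slices in every mode. Over the quaternions, the two-sided HOSVD of Ya and Yang gives orthogonality in the first and last modes, while in the other modes it only annihilates the real parts of the inner products. We prove that every quaternion tensor has a decomposition of the same form whose core is ordered and orthogonal in all modes, where left or right orthogonality may be prescribed for each mode. The factors are the limit of a homotopy curve that converges with probability one; its cost is not bounded here. In the middle modes the slice norms are controlled by the singular values of the intermediate unfoldings, and an example shows that equality cannot be retained. For tensors of size $n\times\cdots\times n$ and order at least six, left and right orthogonality can always be achieved together if and only if $n\le2$. Finally, a truncated version with an all-orthogonal core obeys a tail-energy bound, and is quasi-optimal once the ranks are enlarged fourfold in all but two modes.
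\end{abstract}

\section{Introduction}
The higher-order singular value decomposition (HOSVD) \cite{hosvd} writes a real or complex tensor as a core tensor multiplied by a unitary matrix in each mode. Two properties make the core a substitute for the diagonal factor of the matrix SVD. In every mode, its slices have nonincreasing norms (ordering) and are mutually orthogonal (all-orthogonality). Truncating the HOSVD, or its sequential variant \cite{sthosvd}, is a standard method of tensor compression.

Quaternion tensors store a color pixel or a 3D vector in a single entry. Their mode products do not commute, and this has shaped the available theory. The Tucker format of \cite{imhogiemhe,flamant} avoids the difficulty by using real factors in all but two modes. When all factors are quaternionic, even the CP rank depends on the order of multiplication \cite{osqcp}. Hoyos and Kileel \cite{hoyos} recently extended the HOSVD algorithms to a class of $*$-algebras, with a quasi-optimality guarantee for the commutative ones.

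Miao et al.\ \cite{miao} introduced a quaternion HOSVD based on left products, called L-QHOSVD below. Its core is ordered, but orthogonality is guaranteed in mode $1$ only. All-orthogonality was left out of their definition, in part because it appeared difficult to attain (Remark 2 of the arXiv version). Ya and Yang \cite{ya} then proposed a two-sided version, TS-QHOSVD, which runs on two processors. Their main theorem gives ordering in all modes, orthogonality in the first and last modes, and weak orthogonality in the others. The latter means that one of the four real components of each inner product vanishes. To our knowledge this is the strongest orthogonality result so far, and it was not known whether an all-orthogonal core exists for every tensor of order three or more.

This work shows that it always does (Theorem \ref{thm:main}). The decomposition has exactly the form used in \cite{ya} or \cite{miao}, and the side of the orthogonality can be chosen in each mode. For the natural choice of sides, the computation still splits between two processors. There is a price: the factors come from following a homotopy curve instead of a sequence of SVDs, and the identity between slice norms and intermediate singular values becomes a two-sided inequality in the middle modes. Example \ref{ex:svd} shows that the SVD recursion and this identity must be given up. We also show that the result cannot in general be strengthened to orthogonality on both sides at once, although it can for tensors of size $2\times\cdots\times2$ (Theorem \ref{thm:both}). Error bounds for truncation are given in Theorems \ref{thm:cut} and \ref{thm:trunc}.

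The proof rests on the observation that real signed permutations commute with all quaternion mode products in other modes. This symmetry is enough for an argument of Borsuk--Ulam type. The underlying parity principle is known \cite{musin12}. Its closest instance is Musin's zero theorem for the real orthogonal group with signed permutations \cite{musin26}, whose model map also consists of off-diagonal entries. Over the quaternions that model has a zero set of positive dimension, and further equations are needed to cut it down to one finite orbit. The constructive form of the argument follows the probability-one homotopies of Chow, Mallet-Paret and Yorke \cite{cmy}; see \cite{musin26b} for path following in the equivariant setting.

Sect.~\ref{sec:pre} fixes notation, and Sect.~\ref{sec:gram} describes how mode products act on Gram matrices. Sect.~\ref{sec:main} contains the all-orthogonal decomposition and Sect.~\ref{sec:trunc} its truncation. Sect.~\ref{sec:concl} concludes.

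\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
We follow the conventions of \cite{ya}. The quaternions $\HH$ have basis $1,\qi,\qj,\qk$, and $\im q=q-\re q$ lies in the three-dimensional space $\im\HH$. Both $\re$ and $\im$ act entrywise on arrays. The slice $\ten X_{i_k=\alpha}$ of $\ten X\in\HH^{I_1\times\cdots\times I_N}$ is obtained by setting the $k$-th index to $\alpha$. The matrix $\off(\mat A)$ is $\mat A$ with its diagonal set to zero, and $\tr\mat A$ is the sum of the diagonal entries. The unitary $n\times n$ quaternion matrices form a compact manifold $\Symp(n)$ of real dimension $n(2n+1)$. ``Almost every'' refers to Lebesgue measure.

\begin{definition}[Inner products and orthogonality \cite{ya}]
For quaternion tensors of equal size, with sums over all entries, let
\[
\langle\ten X,\ten Y\rangle_L=\sum x_{i_1\cdots i_N}\bar y_{i_1\cdots i_N},\qquad
\langle\ten X,\ten Y\rangle_R=\sum \bar x_{i_1\cdots i_N}y_{i_1\cdots i_N}.
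\]
The tensors are left (right) orthogonal if the first (second) quantity is zero. They are weakly orthogonal if the common real part of the two quantities is zero.
\end{definition}

A Hermitian matrix $\mat B\in\HH^{n\times n}$ is unitarily diagonalizable with real eigenvalues $\lambda_1(\mat B)\ge\cdots\ge\lambda_n(\mat B)$ \cite{zhang}. The Courant--Fischer and Ky Fan principles follow from this as in the complex case. A unit eigenvector of a simple eigenvalue is unique up to right multiplication by a unit quaternion. Put $\tail_r(\mat B)=\sum_{\alpha>r}\lambda_\alpha(\mat B)$.

\begin{lemma}\label{lem:real}
If $\mat B\in\HH^{n\times n}$ is positive semidefinite, then for $1\le\alpha\le n$ and $r\ge0$,
\[
\tfrac14\lambda_\alpha(\mat B)\le\lambda_\alpha(\re\mat B)\le\lambda_{\lceil\alpha/4\rceil}(\mat B),\qquad
\tail_{4r}(\re\mat B)\le\tail_r(\mat B).
\]
\end{lemma}
\begin{proof}
The first inequality follows from $4\re\mat B=\sum_{q\in\{1,\qi,\qj,\qk\}}\bar q\mat Bq\succeq\mat B$. For the others we may assume $4r<n$. The $r$ leading eigenvectors of $\mat B$ have $4r$ real component vectors. Choose a subspace of $\RR^n$ of dimension $n-4r$ orthogonal to these components. Its vectors $\mat x$ are orthogonal to the $r$ eigenvectors and satisfy $\mat x^T(\re\mat B)\mat x=\mat x^H\mat B\mat x$. This quantity is therefore at most $\lambda_{r+1}(\mat B)$ on unit vectors, and its sum over an orthonormal basis of the subspace is at most $\tail_r(\mat B)$. The two variational principles give $\lambda_{4r+1}(\re\mat B)\le\lambda_{r+1}(\mat B)$ and the tail bound. Finally, take $r=\lceil\alpha/4\rceil-1$.
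\end{proof}

\section{Left and Right Products and Gram Matrices}\label{sec:gram}

\subsection{Left and right mode-$k$ products}
The left unfolding $\mat X^L_{[k]}$ has the mode-$k$ fibers of $\ten X$ as its columns, and $\mat X^R_{[k]}=(\mat X^L_{[k]})^T$. The left and right products of \cite{ya} are given by
\[
\ten Y=\mat U\times_k^L\ten X\iff\mat Y^L_{[k]}=\mat U\mat X^L_{[k]},\qquad
\ten Y=\ten X\times_k^R\mat U\iff\mat Y^R_{[k]}=\mat X^R_{[k]}\mat U.
\]
In a chain of products, those nearest to the tensor are performed first. By associativity, a left and a right product in different modes commute. For real $\mat P$ we have $\mat P^T\times_k^L\ten X=\ten X\times_k^R\mat P$, and this operation commutes with every product in another mode.

Fix $0\le m\le N$. For a tuple $\mat U=(\mat U_1,\dots,\mat U_N)$ of matrices of suitable sizes, write
\begin{equation}\label{eq:format}
\tuck{\ten S;\mat U}=\mat U_m\times_m^L\cdots\mat U_1\times_1^L\ten S\times_N^R\mat U_N^H\cdots\times_{m+1}^R\mat U_{m+1}^H .
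\end{equation}
This is the format of TS-QHOSVD when $N=2m$, and that of L-QHOSVD when $m=N$. For unitary factors, $\ten T=\tuck{\ten S;\mat U}$ holds if and only if $\ten S$ equals
\begin{equation}\label{eq:core}
\ten S(\mat U)=\mat U_1^H\times_1^L\cdots\mat U_m^H\times_m^L\ten T\times_{m+1}^R\mat U_{m+1}\cdots\times_N^R\mat U_N .
\end{equation}
The intermediate tensors are $\ten L_{m+1}=\ten R_m=\ten T$ and
\[
\ten L_k=\mat U_k^H\times_k^L\ten L_{k+1}\quad(k\le m),\qquad
\ten R_k=\ten R_{k-1}\times_k^R\mat U_k\quad(k>m).
\]
The \emph{intermediate singular values} $\sigma_1^{(k)}\ge\cdots\ge\sigma^{(k)}_{I_k}$ are those of $(\mat L_{k+1})^L_{[k]}$ for $k\le m$ and of $(\mat R_{k-1})^R_{[k]}$ for $k>m$. They depend on $\mat U$. Lists of singular values are padded with zeros when necessary.

\subsection{Left and right mode-$k$ Gram matrices}
Define
\[
\mat G_k^L(\ten X)=\mat X^L_{[k]}(\mat X^L_{[k]})^H,\qquad
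\mat G_k^R(\ten X)=(\mat X^R_{[k]})^H\mat X^R_{[k]} .
\]
For $\tau\in\{L,R\}$, the $(\alpha,\beta)$ entry of $\mat G^\tau_k(\ten X)$ is $\langle\ten X_{i_k=\alpha},\ten X_{i_k=\beta}\rangle_\tau$. The two matrices have the same real part, denoted by $\mat C_k(\ten X)$.

\begin{lemma}\label{lem:gram}
Let $\mat V$ be unitary of the proper size, and let $j\ne k$.
\begin{enumerate}[(a)]
\item $\mat G_k^L(\mat V^H\times_k^L\ten X)=\mat V^H\mat G_k^L(\ten X)\mat V$ and $\mat G_k^R(\ten X\times_k^R\mat V)=\mat V^H\mat G_k^R(\ten X)\mat V$.
\item $\mat G_k^R(\mat V\times_j^L\ten X)=\mat G_k^R(\ten X)$ and $\mat G_k^L(\ten X\times_j^R\mat V)=\mat G_k^L(\ten X)$. In particular, both products preserve $\mat C_k$.
\item If $\mat P_1,\dots,\mat P_N$ are real orthogonal and $\mat U\mat P=(\mat U_1\mat P_1,\dots,\mat U_N\mat P_N)$, then
\[
\mat G_k^\tau(\ten S(\mat U\mat P))=\mat P_k^T\,\mat G_k^\tau(\ten S(\mat U))\,\mat P_k,\qquad\tau\in\{L,R\}.
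\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definitions. Each entry of $\mat G_k^R(\ten X)$ is a sum of terms $\mat x^H\mat y$, where $\mat x,\mat y$ are mode-$j$ fibers written as columns, and $(\mat V\mat x)^H\mat V\mat y=\mat x^H\mat y$. Each entry of $\mat G_k^L(\ten X)$ is a sum of terms $\mat x\mat y^H$ with the fibers written as rows, and $\mat x\mat V(\mat y\mat V)^H=\mat x\mat y^H$. This proves (b). In (c), the products with the real matrices can be postponed until $\ten S(\mat U)$ has been formed. Each of them is both a left and a right product, so (a) and (b) apply for either value of $\tau$.
\end{proof}

For unitary $\mat U$, let $\mat B_k=\mat G_k^L(\ten L_k)$ if $k\le m$ and $\mat B_k=\mat G_k^R(\ten R_k)$ if $k>m$. Parts (a) and (b) give
\begin{equation}\label{eq:B}
\lambda_\alpha(\mat B_k)=(\sigma_\alpha^{(k)})^2,\qquad\re\mat B_k=\mat C_k(\ten S(\mat U)).
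\end{equation}

\section{An All-Orthogonal Quaternion HOSVD}\label{sec:main}
We recall the theorem of Ya and Yang and show by an example that its construction cannot give all-orthogonality. We then present the new decomposition and examine whether still more orthogonality is possible.

\subsection{TS-QHOSVD}
TS-QHOSVD takes $\mat U_k$ to be a matrix of left singular vectors of $(\mat L_{k+1})^L_{[k]}$ for $k=m,\dots,1$, and of right singular vectors of $(\mat R_{k-1})^R_{[k]}$ for $k=m+1,\dots,N$.

\begin{theorem}[TS-QHOSVD {\cite[Theorem 4]{ya}}]\label{thm:ts}
Let $N=2m$. The resulting core $\ten S$ satisfies $\|\ten S_{i_k=\alpha}\|_F=\sigma_\alpha^{(k)}$ for all $k$ and $\alpha$. Distinct slices are left orthogonal in mode $1$, right orthogonal in mode $N$, and weakly orthogonal in every mode.
\end{theorem}

Odd orders are handled in \cite{ya} by appending a mode of size one. Each singular vector may be multiplied by a unit quaternion, and these choices affect the remaining inner products. They do not, however, provide enough freedom.

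\begin{example}\label{ex:svd}
Let $\mat e=(1,\qi,\qj)^T$, and consider the rows $\mat w=(2,\qi,\qj)$ and $\mat w'=(-\qk,\qj,0)$. Direct calculation gives $\tr(\mat e\mat w)=\tr(\mat e\mat w')=0$, $\mat w'\mat e=-2\qk$, and
\begin{equation}\label{eq:psi}
\mat wq\mat e=2q_1\qi+2q_2\qj+4q_3\qk\qquad\text{for }q=q_0+q_1\qi+q_2\qj+q_3\qk .
\end{equation}
Define a Hermitian $9\times9$ matrix $\Gamma$ by its $3\times3$ blocks
\[
\Gamma_{11}=(\gamma-1)\mat I+\mat e\mat e^H,\quad\Gamma_{22}=(\gamma-2)\mat I,\quad\Gamma_{33}=(\gamma-3)\mat I,\quad
\Gamma_{12}=\Gamma_{13}=\mat e\mat w,\quad\Gamma_{23}=\mat e\mat w',
\]
with $\gamma$ large enough that $\Gamma$ is positive definite. Then $\Gamma_{\alpha\beta}=\mat X_\alpha\mat X_\beta^H$ for some $\mat X_1,\mat X_2,\mat X_3\in\HH^{3\times9}$. Define $\ten T\in\HH^{3\times3\times9}$ by $\ten T(:,\alpha,:)=\mat X_\alpha$, and let $m=2$. We claim that \emph{no unitary decomposition with $\|\ten S_{i_k=\alpha}\|_F=\sigma^{(k)}_\alpha$ for $k=1,2$ and all $\alpha$ has left orthogonal slices in mode $2$}.

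By \eqref{eq:B}, in such a decomposition the diagonal entries of $\mat B_1$ and $\mat B_2$ are their ordered eigenvalues. Comparing Frobenius norms shows that both matrices are diagonal. Since
\[
\mat G_2^L(\ten T)=(\tr\Gamma_{\alpha\beta})=\diag(3\gamma,\,3\gamma-6,\,3\gamma-9),
\]
we get $\mat U_2=\diag(d_1,d_2,d_3)$ with $|d_\alpha|=1$. Next,
\[
\mat G_1^L(\ten L_2)=\sum\nolimits_\alpha\bar d_\alpha\Gamma_{\alpha\alpha}d_\alpha=(3\gamma-6)\mat I+(\bar d_1\mat e)(\bar d_1\mat e)^H .
\]
Hence the first column of $\mat U_1$ is $\mat u_1=\bar d_1\mat e\,\delta/\sqrt3$ with $|\delta|=1$, and the other columns $\mat u_2,\mat u_3$ are orthogonal to $\bar d_1\mat e$. By Lemma \ref{lem:gram}(b), the $(\alpha,\beta)$ entry of $\mat G_2^L(\ten S)$ is
\[
g_{\alpha\beta}=\sum\nolimits_{p=1}^3\mat u_p^H\bar d_\alpha\Gamma_{\alpha\beta}d_\beta\mat u_p .
\]
For $\beta=2,3$ this gives $g_{1\beta}=\bar\delta\,\mat w(d_\beta\bar d_1)\mat e\,\delta$. By \eqref{eq:psi}, $g_{12}=g_{13}=0$ forces $d_2,d_3\in\{\pm d_1\}$. But then $g_{23}=\pm\bar\delta\,\mat w'\mat e\,\delta\ne0$, which proves the claim.
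\end{example}

\subsection{The proposed QHOSVD}
We solve for the factors jointly. Let $\mathfrak M=\prod_k\Symp(I_k)$. Let $\mathfrak E$ be the real vector space of tuples $(\mat Z_k,\mat z_k)_{k=1}^N$, where $\mat Z_k\in\HH^{I_k\times I_k}$ is Hermitian with zero diagonal and $\mat z_k\in(\im\HH)^{1\times I_k}$. Then
\[
\dim\mathfrak E=\sum\nolimits_k\bigl(2I_k(I_k-1)+3I_k\bigr)=\dim\mathfrak M .
\]
Let $\mathfrak B$ be the finite group of tuples $\mat P=(\mat P_k)$ of real signed permutation matrices. It acts freely on $\mathfrak M$ by $\mat U\mapsto\mat U\mat P$, and it acts on $\mathfrak E$ by $(\mat Z_k,\mat z_k)\mapsto(\mat P_k^T\mat Z_k\mat P_k,\mat z_k\mat P_k)$. A map $\mathfrak M\to\mathfrak E$ is \emph{equivariant} if it commutes with these actions.

Given sides $\tau_1,\dots,\tau_N\in\{L,R\}$, we seek a zero of
\begin{equation}\label{eq:F}
F(\mat U)=\bigl(\off\mat G_k^{\tau_k}(\ten S(\mat U)),\ \im\mat U_k(1,:)\bigr)_{k=1}^N .
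\end{equation}
The start system has a parameter $\theta=(\mat A_k,\mat a_k)_{k=1}^N$, with $\mat A_k\in\HH^{I_k\times I_k}$ Hermitian and $\mat a_k\in\HH^{I_k}$. The start system and the homotopy are
\begin{equation}\label{eq:hom}
F_\theta(\mat U)=\bigl(\off(\mat U_k^H\mat A_k\mat U_k),\ \im(\mat a_k^H\mat U_k)\bigr)_{k=1}^N,\qquad
H_\theta(\mat U,t)=(1-t)F_\theta(\mat U)+tF(\mat U).
\end{equation}

\begin{algo}[All-orthogonal QHOSVD (AO-QHOSVD)]\label{alg:ao}
Input: $\ten T$, $m$ and $\tau_1,\dots,\tau_N$.
\begin{enumerate}
\item Draw $\theta$ from a distribution with a density.
\item Let the columns of $\mat U_k^0$ be orthonormal eigenvectors of $\mat A_k$, each multiplied on the right by a unit quaternion so that $\mat a_k^H\mat U_k^0$ is real.
\item Follow the curve $H_\theta=0$ in $\mathfrak M\times[0,1)$ by arc length, from $(\mat U^0,0)$ to its limit $(\mat U,1)$.
\item Permute the columns of each $\mat U_k$ so that the slice norms of $\ten S(\mat U)$ are nonincreasing. Change column signs to make the first rows nonnegative. Return $\mat U$ and $\ten S=\ten S(\mat U)$.
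\end{enumerate}
\end{algo}

\begin{theorem}[AO-QHOSVD]\label{thm:main}
Let $\ten T\in\HH^{I_1\times\cdots\times I_N}$, $0\le m\le N$ and $\tau_1,\dots,\tau_N\in\{L,R\}$ be arbitrary. There are unitary matrices $\mat U_k\in\HH^{I_k\times I_k}$, each with a real nonnegative first row, such that
\[
\ten T=\mat U_m\times_m^L\cdots\mat U_1\times_1^L\ten S\times_N^R\mat U_N^H\cdots\times_{m+1}^R\mat U_{m+1}^H
\]
and the core $\ten S$ has the following properties.
\begin{enumerate}[i)]
\item Ordering: for every $k$, the norms $s_\alpha^{(k)}=\|\ten S_{i_k=\alpha}\|_F$ satisfy $s_1^{(k)}\ge\cdots\ge s_{I_k}^{(k)}$. They are the singular values of $\mat S^{\tau_k}_{[k]}$, and
\begin{equation}\label{eq:interlace}
\tfrac12\sigma_\alpha^{(k)}\le s_\alpha^{(k)}\le\sigma^{(k)}_{\lceil\alpha/4\rceil}.
\end{equation}
Moreover, $s_\alpha^{(1)}=\sigma_\alpha^{(1)}$ if $m\ge1$ and $\tau_1=L$, and $s_\alpha^{(N)}=\sigma_\alpha^{(N)}$ if $m<N$ and $\tau_N=R$.
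\item All-orthogonality: for every $k=1,\dots,N$,
\[
\langle\ten S_{i_k=\alpha},\ten S_{i_k=\beta}\rangle_{\tau_k}=0\qquad\text{whenever }\alpha\ne\beta .
\]
\end{enumerate}
For almost every $\theta$, Algorithm \ref{alg:ao} is well defined and returns such a decomposition. If $\tau_k=L$ for $k\le m$ and $\tau_k=R$ for $k>m$, then $(\mat U_1,\dots,\mat U_m)$ and $(\mat U_{m+1},\dots,\mat U_N)$ can be obtained from two independent homotopies.
\end{theorem}

\begin{remark}
With the last choice of sides, ii) contains every orthogonality statement of Theorem \ref{thm:ts}, and it also annihilates the three imaginary components in all middle modes. Example \ref{ex:svd} shows that \eqref{eq:interlace} cannot then be replaced by $s_\alpha^{(k)}=\sigma_\alpha^{(k)}$. With $m=N$ and all $\tau_k=L$, the theorem supplies all-orthogonality in the format of \cite{miao}. No genericity assumption is made on $\ten T$. We do not bound the number of steps needed to follow the curve numerically.
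\end{remark}

The main step is the following lemma, a quaternionic and constructive counterpart of the zero theorem in \cite{musin26}. Here a polynomial map is one that is polynomial in the real coordinates.

\begin{lemma}\label{lem:zero}
Let $F:\mathfrak M\to\mathfrak E$ be any equivariant polynomial map, and define $H_\theta$ by \eqref{eq:hom}. For almost every $\theta$, the component of $H_\theta^{-1}(0)\cap(\mathfrak M\times[0,1))$ containing $(\mat U^0,0)$ is a smooth half-open curve. It converges to a point $(\mat U,1)$ with $F(\mat U)=0$.
\end{lemma}
\begin{proof}
\emph{The start system.} For almost every $\theta$, each $\mat A_k$ has simple eigenvalues and $\mat a_k^H\mat x\ne0$ for each of its eigenvectors $\mat x$. The equation $\off(\mat U_k^H\mat A_k\mat U_k)=0$ then determines the columns of $\mat U_k$ up to their order and right multiplication by unit quaternions. For a unit eigenvector $\mat x$, exactly two unit quaternions $\pm q$ make $\mat a_k^H\mat xq$ real. Therefore $F_\theta^{-1}(0)$ is the single orbit $\mat U^0\mathfrak B$.

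\emph{Regularity.} For fixed $\mat U$, the linear map $\theta\mapsto F_\theta(\mat U)$ is onto $\mathfrak E$. Indeed, the value $(\mat Z_k,\mat z_k)_k$ is attained at $\mat A_k=\mat U_k\mat Z_k\mat U_k^H$ and $\mat a_k=\mat U_k\mat z_k^H$. Thus $(\mat U,t,\theta)\mapsto H_\theta(\mat U,t)$ is a submersion for $t<1$, and so is its restriction to $t=0$. By the parametric transversality theorem \cite[Chap.~2]{gp}, for almost every $\theta$, zero is a regular value both of $H_\theta$ on $\mathfrak M\times[0,1)$ and of $F_\theta$ on $\mathfrak M$.

Fix $\theta$ with all these properties. Since $\dim\mathfrak M=\dim\mathfrak E$, the zero set $Z$ of $H_\theta$ in $\mathfrak M\times[0,1)$ is a one-dimensional submanifold with boundary $\mat U^0\mathfrak B\times\{0\}$. Both $F$ and $F_\theta$ are equivariant, so $\mathfrak B$ acts on $Z$.

\emph{The curve does not return.} The component $C$ of $Z$ through $(\mat U^0,0)$ has a boundary point, so it is homeomorphic to $[0,1]$ or $[0,\infty)$. In the first case, its other endpoint is $(\mat U^0\mat P,0)$ for some $\mat P\in\mathfrak B$ other than the identity. The component $C\mat P$ also contains this point, so $C\mat P=C$. A continuous self-map of a compact interval has a fixed point, which contradicts the freeness of the action. Hence $C$ is homeomorphic to $[0,\infty)$.

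\emph{Convergence.} The set $C$ is closed in $\mathfrak M\times[0,1)$, so $C\cap\{t\le1-\varepsilon\}$ is compact for every $\varepsilon>0$. Consequently $t\to1$ along $C$. The limit set of $C$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. It lies in $\overline C\setminus C$. As a component of a semialgebraic set, $C$ is semialgebraic, and therefore $\dim(\overline C\setminus C)<\dim C=1$ \cite[Sects.~2.4 and 2.8]{bcr}. The limit set is thus finite, hence a single point $(\mat U,1)$. By continuity, $F(\mat U)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{All-orthogonality:} The map \eqref{eq:F} is polynomial, and it is equivariant by Lemma \ref{lem:gram}(c). By Lemma \ref{lem:zero}, step 3 of the algorithm reaches a zero of $F$ for almost every $\theta$. Step 4 applies an element of $\mathfrak B$, which preserves zeros. Hence every $\mat G_k^{\tau_k}(\ten S)$ is diagonal, and every first row is real and nonnegative. The representation of $\ten T$ follows from \eqref{eq:core}.

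\emph{Ordering:} By Lemma \ref{lem:gram}(c), the diagonals of the $N$ Gram matrices can be sorted independently, as step 4 requires. We then have
\[
\mat G_k^{\tau_k}(\ten S)=\mat C_k(\ten S)=\diag\bigl((s_1^{(k)})^2,\dots,(s_{I_k}^{(k)})^2\bigr),
\]
so the $s_\alpha^{(k)}$ are the singular values of $\mat S^{\tau_k}_{[k]}$. Lemma \ref{lem:real} and \eqref{eq:B} give \eqref{eq:interlace}.

For any $\mat U\in\mathfrak M$, the core arises from $\ten L_1$ by right products in modes greater than $m$, and from $\ten R_N$ by left products in modes at most $m$. Lemma \ref{lem:gram}(b) therefore gives
\begin{equation}\label{eq:split}
\mat G_k^L(\ten S(\mat U))=\mat G_k^L(\ten L_1)\quad(k\le m),\qquad
\mat G_k^R(\ten S(\mat U))=\mat G_k^R(\ten R_N)\quad(k>m).
\end{equation}
In particular, $\mat G_1^L(\ten S)=\mat B_1$ if $m\ge1$, and $\mat G_N^R(\ten S)=\mat B_N$ if $m<N$. With \eqref{eq:B}, this proves the two equalities in i).

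\emph{Independence of the two halves:} Suppose $\tau_k=L$ for $k\le m$ and $\tau_k=R$ for $k>m$. By \eqref{eq:split}, the first $m$ components of $F$ involve only $\mat U_1,\dots,\mat U_m$, and the others involve only $\mat U_{m+1},\dots,\mat U_N$. Lemma \ref{lem:zero} applies to each half separately.
\end{proof}

\begin{remark}
The existence of an ordered, all-orthogonal core uses only that $\ten S(\mat U)$ is polynomial in $\mat U$ and satisfies Lemma \ref{lem:gram}(c). It therefore holds for any order of the $N$ mode products and any assignment of them to the left and the right.
\end{remark}

\subsection{Orthogonality on both sides}
Over $\mathbb C$, left and right orthogonality are equivalent. Over $\HH$ they differ, and one may ask for both. Call $\ten S$ \emph{doubly orthogonal} if $\mat G_k^L(\ten S)$ and $\mat G_k^R(\ten S)$ are diagonal for every $k$.

\begin{theorem}\label{thm:both}
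Consider quaternion tensors of size $n\times\cdots\times n$ and order $N$, and fix $0\le m\le N$.
\begin{enumerate}[i)]
\item If $n=2$, every tensor equals $\tuck{\ten S;\mat U}$ with unitary factors and an ordered, doubly orthogonal core.
\item Almost no tensor has a decomposition with unitary factors and a doubly orthogonal core if
\[
N\ge6,\ n\ge3;\quad\text{or}\quad N=5,\ n\ge4;\quad\text{or}\quad N=4,\ n\ge11;\quad\text{or}\quad N=3,\ n\ge90 .
\]
\end{enumerate}
\end{theorem}

Thus the restriction to one side per mode in Theorem \ref{thm:main} cannot be removed at any order $N\ge3$. For $N\ge6$, it can be removed for all tensors of size $n\times\cdots\times n$ exactly when $n\le2$, the case $n=1$ being trivial. The proof is in Appendix \ref{sec:app}.

\section{Truncated AO-QHOSVD and Error Bound Analysis}\label{sec:trunc}
Fix ranks $1\le r_k\le I_k$. One can truncate the exact decomposition, or compress first and run the homotopy on a small tensor. The second way also makes the truncated core all-orthogonal.

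\subsection{Truncated AO-QHOSVD}
Let $1\le m<N$, and set
\[
\mat K_m=\mat G_m^L(\ten T),\qquad\mat K_{m+1}=\mat G_{m+1}^R(\ten T),\qquad\mat K_k=\mat C_k(\ten T)\quad(k\ne m,m+1).
\]
The compression step below uses two quaternion factors and $N-2$ real ones, which is the Tucker format of \cite{imhogiemhe,flamant}.

\begin{algo}[Truncated AO-QHOSVD]\label{alg:trunc}
Input: $\ten T$, $m$, the sides $\tau_k$ and the ranks $r_k$.
\begin{enumerate}
\item For all $k$ in parallel, let $\mat Q_k$ consist of $r_k$ leading orthonormal eigenvectors of $\mat K_k$, chosen real for $k\ne m,m+1$.
\item Form $\ten Y=\ten S(\mat Q)\in\HH^{r_1\times\cdots\times r_N}$ by \eqref{eq:core}.
\item Apply Algorithm \ref{alg:ao} to obtain $\ten Y=\tuck{\hat{\ten S};\mat W}$. Return $\hat{\ten S}$ and $\hat{\mat U}_k=\mat Q_k\mat W_k$.
\end{enumerate}
\end{algo}

\subsection{Error analysis}
Direct truncation satisfies the analogue of \cite[Property 10]{hosvd}.

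\begin{theorem}[Error bound of direct truncation]\label{thm:cut}
In Theorem \ref{thm:main}, keep the first $r_k$ columns of each $\mat U_k$ and the leading $r_1\times\cdots\times r_N$ block of $\ten S$. The reconstructed tensor $\hat{\ten T}$ satisfies
\[
\|\ten T-\hat{\ten T}\|_F^2\le\sum_{k=1}^N\sum_{\alpha>r_k}(s_\alpha^{(k)})^2\le\sum_{k=1}^N\sum_{\alpha>\lfloor r_k/4\rfloor}(\sigma_\alpha^{(k)})^2 .
\]
\end{theorem}
\begin{proof}
Unitary mode products preserve the norm, so the squared error is the sum of the squared moduli of the discarded entries of $\ten S$. Each such entry lies in a slice $\ten S_{i_k=\alpha}$ with $\alpha>r_k$. The second inequality follows from \eqref{eq:B} and Lemma \ref{lem:real}.
\end{proof}

\begin{theorem}[Error bound of truncated AO-QHOSVD]\label{thm:trunc}
With probability one, Algorithm \ref{alg:trunc} returns factors with orthonormal columns and an ordered core whose slices are $\tau_k$-orthogonal in every mode $k$. The tensor $\hat{\ten T}=\tuck{\hat{\ten S};\hat{\mat U}}$ satisfies
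\begin{equation}\label{eq:err}
\|\ten T-\hat{\ten T}\|_F^2\le\sum\nolimits_{k=1}^N\tail_{r_k}(\mat K_k).
\end{equation}
Suppose further that $\rho_k\le r_k$ for $k=m,m+1$ and $4\rho_k\le r_k$ for all other $k$. Then
\[
\|\ten T-\hat{\ten T}\|_F\le\sqrt N\,\|\ten T-\ten X\|_F
\]
for every $\ten X=\tuck{\ten Z;\mat V}$ with $\ten Z\in\HH^{\rho_1\times\cdots\times\rho_N}$ and $\mat V_k\in\HH^{I_k\times\rho_k}$.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{thm:main}. In $\tuck{\hat{\ten S};\hat{\mat U}}$, the matrices $\mat Q_m$ and $\mat Q_{m+1}^H$ are outermost on their sides, and the remaining $\mat Q_k$ are real. All products with the $\mat W_k$ can therefore be performed first, which gives $\hat{\ten T}=\tuck{\ten Y;\mat Q}$.

Let $\Pi_k$ be the mode-$k$ product with $\mat Q_k\mat Q_k^H$, taken on the left for $k\le m$ and on the right for $k>m$. It is an orthogonal projector for the real inner product $\re\langle\cdot,\cdot\rangle_L$. At most one $\mat Q_k$ on each side is nonreal, so products with these matrices in different modes commute. Hence $\hat{\ten T}=\Pi_1\cdots\Pi_N\ten T$. Commuting orthogonal projectors satisfy $I-\Pi_1\cdots\Pi_N\preceq\sum_k(I-\Pi_k)$. Since $\|\ten T-\Pi_k\ten T\|_F^2=\tail_{r_k}(\mat K_k)$, we obtain \eqref{eq:err}.

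Now consider $\ten X$. Its left mode-$m$ unfolding has the left factor $\mat V_m$, and its right mode-$(m+1)$ unfolding has the right factor $\mat V_{m+1}^H$. For any other $k$, the real components of its mode-$k$ fibers lie in the real span of the $4\rho_k$ component vectors of the columns of $\mat V_k$. In each case $\ten X$ is fixed by a projector $\Pi_k'$ built like $\Pi_k$ from $r_k$ orthonormal columns, which are real if $k\ne m,m+1$. By Ky Fan's principle,
\[
\tail_{r_k}(\mat K_k)\le\|(I-\Pi_k')\ten T\|_F^2=\|(I-\Pi_k')(\ten T-\ten X)\|_F^2\le\|\ten T-\ten X\|_F^2 .
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{remark}
The projector estimate is the classical one \cite{hosvd,sthosvd}. Unlike the bound in \cite[Theorem 5]{ya}, \eqref{eq:err} involves only the input tensor. We do not claim that Algorithm \ref{alg:trunc} has a smaller error than truncated TS-QHOSVD at equal ranks. To keep the approximation of \cite{ya} exactly, one may apply Algorithm \ref{alg:ao} to its truncated core. The core then becomes all-orthogonal, at the cost of a second layer of $r_k\times r_k$ factors.
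\end{remark}

\section{Conclusions}\label{sec:concl}
Every quaternion tensor has a decomposition with unitary factors and an ordered, all-orthogonal core, in both the one-sided and the two-sided format. The weak orthogonality in \cite{ya} thus reflects the sequential choice of singular vectors and is not imposed by the format. Noncommutativity does rule out orthogonality on both sides at once in general. It remains open whether an all-orthogonal decomposition can be approximated in polynomial time, and whether Theorem \ref{thm:both}\,ii) holds for all $n\ge3$ and $N\ge3$. The numerical performance of the homotopy has not been tested.

\appendix
\section{Proof of Theorem \ref{thm:both}}\label{sec:app}
Both parts use a second symmetry of the format. Arrange the vertices $0,1,\dots,N$ on a path in the order
\[
1,\ 2,\ \dots,\ m,\ 0,\ m+1,\ \dots,\ N .
\]
Call its left and right ends $v_L$ and $v_R$. For $k\ge1$, let $\pi(k)$ be the neighbor of $k$ in the direction of $0$. Tuples of unit quaternions $p\in\Symp(1)^N$, with $p_0=1$, act on $\mathfrak M$ by $\mat U_k\mapsto p_{\pi(k)}\mat U_k\bar p_k$. Induction outward from $0$ shows that this action is free. Neighboring scalars cancel in \eqref{eq:core}, so
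\begin{equation}\label{eq:gauge}
\ten S\mapsto p_{v_L}\ten S\,\bar p_{v_R},\qquad
\mat G_k^L(\ten S)\mapsto p_{v_L}\mat G_k^L(\ten S)\bar p_{v_L},\qquad
\mat G_k^R(\ten S)\mapsto p_{v_R}\mat G_k^R(\ten S)\bar p_{v_R}.
\end{equation}

\subsection{Existence for $n=2$}
Write $g_k^\tau$ for the $(1,2)$ entry of $\mat G_k^\tau(\ten S(\mat U))$. The core is doubly orthogonal exactly at the zeros of
\[
f(\mat U)=(\re g_k^L,\ \im g_k^L,\ \im g_k^R)_{k=1}^N\in(\RR\times\im\HH\times\im\HH)^N .
\]
Under $\mat P\in\mathfrak B$, the first entry of the $k$-th triple is multiplied by the product of the two nonzero entries of $\mat P_k$, and the other two by $\det\mat P_k$. Together with \eqref{eq:gauge}, this defines a linear action of $\Symp(1)^N\times\mathfrak B$ on the target for which $f$ is equivariant.

If $(p,\mat P)$ fixes a point of $\mathfrak M$, induction outward from $0$ gives $p_k=\pm1$ and $\mat P_k=p_{\pi(k)}p_k\mat I$ for all $k$. These elements form a central subgroup acting trivially on $\mathfrak M$ and on the target. The quotient by this subgroup is a compact group acting freely, and the orbit space is a closed manifold of dimension $10N-3N=7N$. Equivariant maps are sections of a vector bundle of rank $7N$ over it. Any two sections are homotopic, so they have the same mod $2$ intersection number with the zero section \cite[Chap.~2]{gp}. It suffices to construct an equivariant map $f_0$ whose zero set is one orbit, on which its differential is onto.

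Say that a function $x:\mathfrak M\to\im\HH$ is \emph{based at} the vertex $v$ if $p$ transforms it into $p_vx\bar p_v$. The linear maps
\[
x\mapsto\sum_{\alpha=1}^2\overline{\mat U_k(1,\alpha)}\,x\,\mat U_k(1,\alpha),\qquad
x\mapsto\sum_{\alpha=1}^2\mat U_k(1,\alpha)\,x\,\overline{\mat U_k(1,\alpha)}
\]
move the base from $\pi(k)$ to $k$ and from $k$ to $\pi(k)$, respectively. They are unchanged by $\mathfrak B$. They are invertible when $\mat U_k$ is monomial (one nonzero entry in each row and column), and they are the identity when $\mat U_k=\mat I$. Let $\Phi_Lx$ and $\Phi_Rx$ be the results of moving $x$ along the path from its base to $v_L$ and $v_R$. Put
\[
y_k=\left(\mat U_k^H\begin{bmatrix}1&0\\0&-1\end{bmatrix}\mat U_k\right)(1,2),\qquad
z_k=\im\left(\mat U_k\begin{bmatrix}0&1\\-1&0\end{bmatrix}\mat U_k^H\right)(1,2).
\]
Then $\im y_k$ is based at $k$, $z_k$ is based at $\pi(k)$, and $\mat P$ multiplies both by $\det\mat P_k$. Also, $\re y_k$ transforms as $\re g_k^L$ does. We obtain an equivariant map $f_0$ by taking its $k$-th triple to be
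\[
(\re y_k,\ \Phi_L\im y_k,\ \Phi_Rz_k)\quad(k\le m),\qquad
(\re y_k,\ \Phi_Lz_k,\ \Phi_R\im y_k)\quad(k>m).
\]

Suppose $f_0(\mat U)=0$. We have $y_k=0$ if and only if $\mat U_k$ is monomial. The maps applied to $\im y_k$ involve only factors lying beyond $k$ on the same side of $0$. Induction inward from the two ends therefore shows that all $\mat U_k$ are monomial. Then $\Phi_L$ and $\Phi_R$ are invertible, and all $z_k$ vanish. If the nonzero entries in the two rows of $\mat U_k$ are $d_1$ and $d_2$, then $z_k=\pm\im(d_1\bar d_2)$, so $d_2=\pm d_1$. Each $\mat U_k$ is thus a unit quaternion times a signed permutation matrix. Choosing the $p_k$ successively outward from $0$ shows that such tuples form the orbit of $(\mat I,\dots,\mat I)$, which is a zero of $f_0$.

At this point $y_k=z_k=0$, and $\Phi_L,\Phi_R$ are identities. Up to the order of its entries, the differential of the $k$-th triple is therefore that of $(y_k,z_k)$. It sends a skew-Hermitian tangent vector $\mat X_k$ to
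\[
\bigl(2\mat X_k(1,2),\ \mat X_k(1,1)-\mat X_k(2,2)\bigr)\in\HH\times\im\HH,
\]
and is onto. Hence $f$ has a zero. Permuting columns makes its core ordered. \qed

\subsection{Nonexistence}
Identify the tensor space with $\RR^D$, where $D=4n^N$. The set $Z$ of doubly orthogonal tensors is defined by $d=\frac72Nn(n-1)$ real quadratic forms, seven for each mode and each pair of slices. Put $g=\dim\mathfrak M-3N=N(2n^2+n-3)$. For $n\ge3$,
\[
d-g=\tfrac32N(n-1)(n-2)>0,\qquad d+g<\tfrac{11}2Nn^2 .
\]
By \eqref{eq:gauge}, the polynomial map $(\mat U,\ten S)\mapsto\tuck{\ten S;\mat U}$ on $\mathfrak M\times Z$ is constant on orbits of dimension $3N$. Its image is semialgebraic of dimension at most $\dim Z+g$. It suffices to prove that $\dim Z<D-g$.

A real linear combination of the defining forms can be written as
\[
\sum_k\sum_{\alpha<\beta}\re\bigl(\bar a_{k\alpha\beta}\langle\ten S_{i_k=\alpha},\ten S_{i_k=\beta}\rangle_L+\bar b_{k\alpha\beta}\langle\ten S_{i_k=\alpha},\ten S_{i_k=\beta}\rangle_R\bigr),
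\]
with $a_{k\alpha\beta}\in\HH$ and $b_{k\alpha\beta}\in\im\HH$. Let $c\in\RR^d$ collect the coefficients, and let $\mat H_c$ be the Hessian of this form. Only the term indexed by $(k,\alpha,\beta)$ couples the slices $i_k=\alpha$ and $i_k=\beta$. The corresponding block of $\mat H_c$ is the Kronecker product of $\mat I_{n^{N-1}}$ with the real $4\times4$ matrix of
\begin{equation}\label{eq:block}
x\mapsto\bar ax+xb,\qquad a=a_{k\alpha\beta},\quad b=b_{k\alpha\beta}.
\end{equation}
If this map is zero, then $\bar a=-b$ and the imaginary quaternion $b$ commutes with all of $\HH$, so $a=b=0$. The map also commutes with right multiplication by a complex subfield containing $b$, so its rank is even. Hence
\begin{equation}\label{eq:rank}
\rank\mat H_c\ge2n^{N-1}\qquad\text{for all }c\ne0 .
\end{equation}

We claim that \emph{every subspace $K\subseteq\RR^d$ with $\dim K\ge d-g$ contains some $c$ with $\rank\mat H_c\ge d+g$}. In the listed cases with $N\ge4$ we have $n^{N-3}\ge11N/4$, and the claim follows from \eqref{eq:rank}.

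Let $N=3$ and $n\ge90$. Choose $d-g$ coordinates onto which $K$ projects surjectively. At least $\frac32(n-1)(n-2)$ of them belong to one mode $k$. By averaging over partitions, some partition $\{1,\dots,n\}=J\cup J'$ separates the pair $\{\alpha,\beta\}$ for at least half of these coordinates. The submatrix of $\mat H_c$ with rows $i_k\in J$ and columns $i_k\in J'$ is $\mat I_{n^2}\otimes\mat M_c$, where $\mat M_c$ has size $4|J|\times4|J'|$. Since \eqref{eq:block} determines $a$ and $b$, the matrices $\mat M_c$ with $c\in K$ form a space of dimension at least $\frac34(n-1)(n-2)$. Flanders' theorem \cite{flanders} states that a linear space of real $u\times v$ matrices, all of rank at most $\rho$, has dimension at most $\rho\max(u,v)$. Here $\max(u,v)\le4(n-1)$, so some $\mat M_c$ has rank at least $3(n-2)/16\ge33/2$. Then $\rank\mat H_c\ge\frac{33}2n^2>d+g$, which proves the claim.

For $\ten S\in Z$, let $K(\ten S)=\{c:\mat H_c\ten S=0\}$. The gradients of the defining forms at $\ten S$ span a space of dimension $d-\dim K(\ten S)$. If $\dim K(\ten S)<d-g$, then near $\ten S$ the set $Z$ lies in a submanifold of dimension less than $D-g$. By the claim, all other points of $Z$ lie in the union of the spaces $\ker\mat H_c$ over unit vectors $c$ with $\rank\mat H_c\ge d+g$. This union is semialgebraic of dimension at most $(d-1)+(D-d-g)<D-g$. Therefore $\dim Z<D-g$. \qed

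\end{document}
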